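\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Lip}{\mathrm{Lip}_1}
\newcommand{\sD}{\mathscr D}
\newcommand{\sP}{\mathscr P}
\newcommand{\sM}{\mathscr M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\ea}{\varepsilon_{\mathrm{approx}}}
\newcommand{\ms}{\mu^\star}
\newcommand{\Rem}{\mathrm{Rem}_n}

\title{Optimal Discriminators for Misspecified Wasserstein GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

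\begin{document}
\maketitle

\begin{abstract}
A Wasserstein GAN (WGAN) replaces the $1$-Lipschitz functions by a parametric discriminator, and it is trained on data whose distribution lies outside the generator class. We determine what this replacement has to cost, and which discriminator makes the cost smallest. To each regular generator in dimension $D\geqslant3$ we attach a geometric constant $\kappa\in[1,2)$. For every $C>1+\kappa$, a fixed finite GroupSort discriminator gives, locally uniformly in the target, a Wasserstein risk of at most $C$ times the approximation error plus $O(n^{-1/2})$. For $C<1+\kappa$, no procedure that returns a generator has a remainder of smaller order than $(n\log n)^{-1/D}$. Imitating the $1$-Lipschitz functions is strictly suboptimal: as the discriminator grows, its constant becomes at least $3$. For ReLU generators of latent dimension $d\geqslant3$, regular or not, the minimax excess risk is $n^{-1/d}$ up to a logarithm, and the learning curve has a plateau. At approximation error $\Delta$, the minimax risk is $(2+o(1))\Delta$ for all sample sizes between $\Delta^{-2}$ and $\Delta^{-d}$, up to logarithms.
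\end{abstract}

\section{Introduction}

Generative adversarial networks \citep{gan} fit a family of distributions $\sP=\{\mu_\theta:\theta\in\Theta\}$ to a sample $X_1,\dots,X_n$ from an unknown probability measure $\ms$ on $\R^D$. The distribution $\mu_\theta$ is the law of $G_\theta(Z)$, where $G_\theta$ is a neural network and $Z$ is a latent vector in $\R^d$. In the Wasserstein variant of \citet{wgan}, the goal is to make the $1$-Wasserstein distance $W(\ms,\mu_\theta)$ small. This distance is a supremum over all $1$-Lipschitz functions. A WGAN restricts the supremum to a class $\sD$ of networks, the discriminator, replaces $\ms$ by the empirical measure $\mu_n$, and computes
\begin{equation}\label{eq:wgan}
\hat\theta_n\in\arg\min_{\theta\in\Theta}d_\sD(\mu_n,\mu_\theta),\qquad d_\sD(\mu,\nu)=\sup_{f\in\sD}|\mu(f)-\nu(f)|.
\end{equation}

\citet{bst} proposed to judge $\hat\theta_n$ by $W$ itself, without assuming that $\ms$ has a density or belongs to $\sP$. They split the loss into three terms,
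\[
W(\ms,\mu_{\hat\theta_n})\leqslant\varepsilon_{\mathrm{estim}}+\varepsilon_{\mathrm{optim}}+\ea ,
\]
which are due, respectively, to sampling, to the use of $d_\sD$ in place of $W$, and to the distance $\ea=\inf_\theta W(\ms,\mu_\theta)$ from the target to the model. They proved that, for each target, a large enough discriminator makes $\varepsilon_{\mathrm{optim}}$ small, and that each fixed discriminator has sampling error of order $n^{-1/2}$. The first discriminator depends on the unknown target, so their analysis leaves a basic question open. Given the generator, which discriminator should be used, and how does the resulting WGAN compare with every other way of fitting that generator?

Earlier work does not settle this question. The tension between discrimination and generalization is described by \citet{arora} and \citet{zhang}. \citet{bai} adapt the discriminator to the generator, mainly when $\ms\in\sP$. Convergence rates under smoothness assumptions are given by \citet{liang}, \citet{schreuder}, and \citet{sal}, and \citet{stanczuk} argue that an accurate approximation of $W$ may be undesirable. Closer to our subject is hypothesis selection in total variation. There, in the worst case over finite models, the best multiple of the approximation error is $3$ if the output must belong to the model and $2$ otherwise \citep{yatracos,chan,bkm,bbekm,aamand25}. We ask for the best constant of \emph{one given} generator, for the sample sizes at which it cannot be beaten, and for a discriminator that achieves it. Our contributions are the following.
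\begin{enumerate}[$(i)$]
\item We attach to a regular generator with $P$ parameters a constant $\kappa$, defined from its tangent space. It lies between $1$ and $2P/(P+1)$, and both values occur (Section~\ref{sec:frame}).
\item For each $C>1+\kappa$, we construct a finite discriminator, independent of $n$, whose WGAN has risk at most $C\ea+O(n^{-1/2})$ (Section~\ref{sec:optim}).
\item We prove that no procedure returning a generator can go below $1+\kappa$ without suffering the curse of dimensionality. Well-designed WGANs are thus optimal, constant included. Without regularity, we find the minimax excess risk of ReLU generators up to a logarithm and the exact height of a plateau in the learning curve (Section~\ref{sec:asym}).
\item We show that large discriminators cannot do better than the constant $3$ in the limit, which is strictly more than $1+\kappa$ (Section~\ref{sec:large}).
\end{enumerate}
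Short proofs follow the statements, and the others are in the Appendix.

\section{Misspecified Wasserstein GANs}\label{sec:frame}

This section fixes the setting, states the problem, and introduces the constant $\kappa$.

\subsection{Notation and definitions}

We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first basis vector, and $\Lip$ for the set of real $1$-Lipschitz functions. If $x$ is a linear functional on Lipschitz functions, for instance a signed measure, we put
\[
\|x\|_*=\sup\{x(f):f\in\Lip,\ f(0)=0\}.
\]
Thus $W(\mu,\nu)=\|\mu-\nu\|_*$. The letter $c$ denotes positive constants that may change from line to line and never depend on $n$ or $\ms$.

The networks are those of \citet{bst}. A \emph{ReLU generator} is a family $G_\theta:\R^d\to\R^D$ of rectifier networks with $p$ layers, indexed by a compact set $\Theta\subset\R^P$, whose weight matrices and offsets have norm at most $K_1$. The vector $Z$ is sub-Gaussian. A \emph{discriminator} is a compact family $\sD=\{D_\alpha\}$ of networks with a common architecture and the GroupSort activation, which sorts consecutive pairs of coordinates. The rows of the first weight matrix have Euclidean norm at most $1$, the rows of the others have $\ell_1$ norm at most $1$, and the offsets are bounded by $K_2$. A generator or a discriminator is \emph{full} if it contains all networks of its architecture that obey these bounds. \citet{bst} show that $\sD\subset\Lip$, that $G_\theta$ is $K_1^p$-Lipschitz, and that
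\begin{equation}\label{eq:lip}
\|G_\theta(z)-G_{\theta'}(z)\|\leqslant c(1+\|z\|)\|\theta-\theta'\|,\qquad|D_\alpha(x)-D_{\alpha'}(x)|\leqslant c(1+\|x\|)\|\alpha-\alpha'\|.
\end{equation}

\emph{Piecewise affine} means continuous with finitely many affine pieces. Such a function is a maximum of minima of its pieces \citep{ovch}. If it is $1$-Lipschitz, it is therefore a GroupSort network, whose size depends only on the number of pieces \citep{tsb}. Hence every finite set of piecewise affine functions in $\Lip$ is a discriminator. It is contained in every full discriminator whose depth, widths, and $K_2$ are large enough.

\subsection{The oracle problem}

Fix $B$ with $B^2>\sup_\theta\int\|x\|^2\mu_\theta({\rm d}x)$, and let $\sM$ be the set of probability measures with second moment at most $B^2$. An \emph{estimator} $\hat\nu$ is a measurable, possibly randomized, function of the sample, whose values are probability measures with a first moment. It is \emph{proper} if its values are in $\sP$. For $C\geqslant1$ and $\sM'\subseteq\sM$, define
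\[
\Rem(\hat\nu,C,\sM')=\sup_{\ms\in\sM'}\big[\E W(\ms,\hat\nu)-C\ea(\ms)\big].
\]
This is the smallest remainder in an oracle inequality with leading constant $C$. For $C=1$, it is the worst case of the excess risk studied by \citet{bst}. We look for the smallest $C$ that allows a parametric remainder.

Symmetrization and the maximal inequality for Rademacher sums give, for $f_1,\dots,f_m\in\Lip$ and $\ms\in\sM$,
\begin{equation}\label{eq:max}
\E\max_j|(\mu_n-\ms)(f_j)|\leqslant2B\sqrt{2\log(2m)/n}.
\end{equation}
Applied to a $1/n$-net of parameters, \eqref{eq:lip} and \eqref{eq:max} show that every discriminator satisfies
\begin{equation}\label{eq:dev}
\sup_{\ms\in\sM}\E d_\sD(\ms,\mu_n)\leqslant c\sqrt{\log n/n},\qquad n\geqslant2.
\end{equation}

\subsection{Regular generators and their constant}

Let $X$ have law $\mu_0$ with density $\rho$. A vector field $v\in L^1(\mu_0)$ defines the functional
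\[
[v](f)=\E\,\nabla f(X)\cdot v(X),
\]
which describes the first-order effect of moving mass along $v$. We let $\cX$ be the space of these functionals, with norm $\|\cdot\|_*$.

\begin{definition}\label{def:reg}
Let $\Theta\subset\R^P$ be compact, $P\geqslant1$, and let $\theta\mapsto\mu_\theta$ be $W$-continuous with bounded second moments. The generator is \emph{regular} at an interior point $\theta_0$ if:
\begin{enumerate}[$(i)$]
\item $\mu_0:=\mu_{\theta_0}$ has an almost everywhere continuous density, which is positive almost everywhere on an open convex set $\Omega\subseteq\R^D$ and vanishes outside $\Omega$;
\item there is a linear map $\dot\mu:\R^P\to\cX$ such that $\|\mu_\theta-\mu_{\theta'}-\dot\mu(\theta-\theta')\|_*=o(\|\theta-\theta'\|)$ as $\theta,\theta'\to\theta_0$;
\item $\dot\mu$ is injective, and $\mu_\theta\neq\mu_0$ for $\theta\neq\theta_0$.
\end{enumerate}
We then put $\cT=\dot\mu(\R^P)$ and $\sM_r=\{\mu\in\sM:W(\mu,\mu_0)\leqslant r\}$.
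\end{definition}

The definition applies to any parametric model. The following lemma provides neural examples.

\begin{lemma}\label{lem:diff}
\begin{enumerate}[$(i)$]
\item If $\mu_0$ has a density and $v\in L^1(\mu_0)$, then the law of $X+\delta v(X)$ is $\mu_0+\delta[v]+o(\delta)$ in the norm $\|\cdot\|_*$.
\item Consider a ReLU generator with $Z$ standard Gaussian or uniform on a cube. Assume that, at $\theta_0$, almost surely no hidden unit has input zero. Condition $(ii)$ of Definition~\ref{def:reg} holds if $d=D$ and the Jacobian of $G_{\theta_0}$ at $Z$ is almost surely invertible. It also holds, for any $d$, if independent nondegenerate Gaussian noise is added to the output.
\end{enumerate}
\end{lemma}

In these examples, condition $(i)$ of the definition holds as soon as $\mu_0$ has convex support, which is automatic with noise. Condition $(iii)$ is obtained by freezing redundant weights: one keeps $\theta-\theta_0$ in a small ball of a complement of $\ker\dot\mu$.

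Under condition $(i)$, the description of Lipschitz-free spaces over convex domains by \citet{ckk} gives two facts. First,
\begin{equation}\label{eq:beck}
\|x\|_*=\inf\{\E\|v(X)\|:[v]=x\},\qquad x\in\cX.
\end{equation}
Second, the linear forms of norm at most $1$ on $\cX$ are the maps $x\mapsto x(f)$ with $f$ a $1$-Lipschitz function on $\Omega$, and $f$ is unique up to a constant.

\begin{definition}\label{def:kappa}
The constant $\kappa$ of a regular generator is the infimum of the numbers $\lambda$ with the following property: for each $x\in\cX$, there is $s\in\cT$ such that
\[
\|s-t\|_*\leqslant\lambda\|x-t\|_*\quad\text{for all }t\in\cT.
\]
\end{definition}

One may think of $x$ as the data, of $s$ as the fitted generator, and of $t$ as the unknown best generator. For $\lambda=1$, the point $s$ is a best coapproximation of $x$ in the sense of \citet{papini}. The constant has a useful dual form.

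\begin{lemma}\label{lem:dual}
If $0<\lambda<\kappa$, there are $x\in\cX$, $t_1,\dots,t_{P+1}\in\cT$, and a probability vector $\pi$ such that
\[
\min_{s\in\cT}\sum_i\pi_i\|s-t_i\|_*>\lambda\sum_i\pi_i\|x-t_i\|_*.
\]
\end{lemma}
\begin{proof}
For some $x$, the closed balls of $\cT$ with centers $t$ and radii $\lambda\|x-t\|_*$ have no common point. By Helly's theorem, $P+1$ of them already have none. Thus $\min_s\max_i(\|s-t_i\|_*-\lambda\|x-t_i\|_*)>0$, and the minimax theorem provides $\pi$.
\end{proof}

\begin{proposition}\label{prop:range}
One has $1\leqslant\kappa\leqslant2P/(P+1)$. A regular translation family has $\kappa=1$. For every $P$ and $D$, the upper bound is attained by a ReLU generator with one hidden layer.
\end{proposition}

The upper bound is a case of the bound of \citet{grunbaum} on expansion constants. It is the counterpart of the factor $3-2/m$ found by \citet{aamand25} for $m$ hypotheses.

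\section{Optimization properties}\label{sec:optim}

The classical analysis of minimum distance estimators gives the constant $3$ when $d_\sD$ and $W$ agree on $\sP$. Our first theorem improves on this for every regular generator.

\begin{theorem}\label{th:upper}
Assume that the generator is regular at $\theta_0$, and let $C>1+\kappa$. There are a finite discriminator $\sD$ and constants $r,c>0$ such that, for every $\ms\in\sM_r$, every sample, and every solution $\hat\theta_n$ of \eqref{eq:wgan},
\begin{equation}\label{eq:oracle}
W(\ms,\mu_{\hat\theta_n})\leqslant C\ea(\ms)+c\,d_\sD(\ms,\mu_n).
\end{equation}
In particular, $\Rem(\mu_{\hat\theta_n},C,\sM_r)=O(n^{-1/2})$.
\end{theorem}

Inequality \eqref{eq:oracle} is deterministic and remains true with $\ms$ in place of $\mu_n$. It then reads $\varepsilon_{\mathrm{optim}}\leqslant(C-1)\ea$.

The construction has two stages. We first find finitely many piecewise affine test functions whose values suffice to choose the point $s$ of Definition~\ref{def:kappa}. This stage uses the minimax argument of \citet{bkm}. The resulting rule is not a minimum distance rule, so it does not yet define a WGAN. In the second stage, we build a polyhedral norm on the vector of test values whose metric projection onto $\cT$ is almost as good as the rule. The facets of its unit ball form the discriminator.

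\section{Asymptotic properties}\label{sec:asym}

We now turn to lower bounds. They all follow from one construction.

\subsection{Hiding a displacement}

In this subsection, $d\geqslant3$ is any integer, and $X$ has a law $\mu_0$ on $\R^d$ with a second moment and an almost everywhere continuous density. Given vector fields $v_0,\dots,v_m\in L^1(\mu_0)$, $m\geqslant1$, and $\delta>0$, put
\[
\nu_i=\text{law of }X+\delta v_i(X),\qquad a_i=\E\|v_i(X)-v_0(X)\|.
\]
For a prior $\Pi_i$ on targets, $\PP_i$ denotes the joint law of $\ms\sim\Pi_i$ and of an i.i.d.~sample of size $n$ from $\ms$.

\begin{proposition}\label{prop:hide}
For each $\varepsilon\in(0,1)$, there are $c,\delta_0>0$ with the following property. If $\delta\leqslant\delta_0$ and $n\leqslant c\delta^{-d}/\log(1/\delta)$, there are priors $\Pi_0,\dots,\Pi_m$ such that, for each $i$:
\begin{enumerate}[$(i)$]
\item the laws of the sample under $\PP_i$ and $\PP_0$ are within $\varepsilon$ in total variation;
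\item with $\PP_i$-probability at least $1-\varepsilon$,
\begin{equation}\label{eq:good}
W(\ms,\nu_i)\leqslant(a_i+\varepsilon)\delta\quad\text{and}\quad\int\|x\|^2{\rm d}\ms\leqslant\int\|x\|^2{\rm d}\mu_0+\varepsilon;
\end{equation}
\item for every estimator $\hat\nu$, with $\PP_i$-probability at least $1-\varepsilon$,
\[
W(\ms,\hat\nu)\geqslant(1-\varepsilon)W(\nu_i,\hat\nu)+(a_i-\varepsilon)\delta.
\]
\end{enumerate}
\end{proposition}

The main point is $(iii)$. The triangle inequality through $\nu_i$ is almost an equality for every distribution that can be computed from the data. To achieve this, we cut space into tiny cells. Mass moves along $v_i$ in most of them, while a few cells carry a much larger displacement that brings the local mean back to $v_0$. The sample reveals only this mean.

Two known ideas enter the proof. The local modification of a Lipschitz function is the mechanism behind the Daugavet property \citep{ikw}. Poisson mixtures with matching moments are standard in functional estimation \citep{wuyang}, and \citet{nwr} use them to prove a lower bound of order $(n\log n)^{-1/d}$ for estimating the value of $W$.

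\begin{corollary}\label{cor:hide}
In Proposition~\ref{prop:hide}, let $\pi$ be a probability vector on $\{1,\dots,m\}$, let $\beta\geqslant0$, and put $M=\beta+2\max_ia_i$. Assume that $\sum_i\pi_iW(\nu_i,\hat\nu)\geqslant\beta\delta$ with $\PP_0$-probability at least $1-2\varepsilon$. Then there are targets $\ms_i$ satisfying \eqref{eq:good} such that
\[
\sum_i\pi_i\,\E_{\ms_i}W(\ms_i,\hat\nu)\geqslant\Big(\beta+\sum_i\pi_ia_i-(1+6M)\varepsilon\Big)\delta.
\]
\end{corollary}
\begin{proof}
Let $\zeta_i=\min(W(\nu_i,\hat\nu)/\delta,M)$. Since $W(\nu_i,\nu_j)\leqslant(a_i+a_j)\delta$, if one $\zeta_i$ equals $M$, then all are at least $\beta$. Hence $\sum_i\pi_i\E_0\zeta_i\geqslant(1-2\varepsilon)\beta$. By the three parts of the proposition, the $\PP_i$-integral of $W(\ms,\hat\nu)/\delta$ over the event \eqref{eq:good} is at least $\E_0\zeta_i+a_i-(1+4M+2a_i)\varepsilon$. This event depends only on $\ms$, so it contains a target whose risk, divided by $\delta$, is at least as large.
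\end{proof}

\subsection{The exact constant of a regular generator}

The next theorem shows that Theorem~\ref{th:upper} cannot be improved, whatever the training method.

\begin{theorem}\label{th:lower}
Assume that the generator is regular at $\theta_0$ and that $D\geqslant3$. Let $1\leqslant C<1+\kappa$ and $r>0$. For all large $n$, every proper estimator satisfies
\[
\Rem(\hat\nu,C,\sM_r)\geqslant c\,(n\log n)^{-1/D}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:dual} with $C-1<\lambda<\kappa$. By \eqref{eq:beck}, there are fields with $[v_0]=x$ and $[v_i]=t_i$ for which $a_i$ is as close to $\|x-t_i\|_*$ as we wish. We can therefore choose them, together with a number $\beta$, so that
\[
\lambda\bar a<\beta<\min_{s\in\cT}\sum_i\pi_i\|s-t_i\|_*,\qquad\bar a=\sum_i\pi_ia_i.
\]
By Lemma~\ref{lem:diff}, $\nu_i=\mu_0+\delta t_i+o(\delta)$, so $\nu_i$ is within $o(\delta)$ of $\sP$ for $i\geqslant1$. Regularity and compactness give $W(\mu_\theta,\mu_0)\geqslant c\|\theta-\theta_0\|$ on $\Theta$. The minimum of $\sum_i\pi_iW(\nu_i,\mu_\theta)$ is thus reached where $\|\theta-\theta_0\|=O(\delta)$. By linearization, it exceeds $\beta\delta$ for small $\delta$.

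Corollary~\ref{cor:hide} now applies to every proper estimator, with $\delta$ a small multiple of $(n\log n)^{-1/D}$. For small $\varepsilon$ and large $n$, its targets lie in $\sM_r$ and have $\ea(\ms_i)\leqslant(a_i+2\varepsilon)\delta$. The remainder is therefore at least $(\beta-(C-1)\bar a-O(\varepsilon))\delta$, and $\beta>(C-1)\bar a$.
\end{proof}

The threshold $1+\kappa$ is thus both the best constant of any proper method and the best constant of a WGAN. By Proposition~\ref{prop:range}, it varies with the generator from $2$ to $3-2/(P+1)$.

\subsection{General ReLU generators}

When $d<D$, the distributions $\mu_\theta$ are singular. Moreover, a full generator is not identifiable. The results of this subsection need only the following condition.

\begin{assumption}\label{ass}
The generator is a ReLU generator with $3\leqslant d\leqslant D$, and $Z$ has an almost everywhere continuous density. For some $a>0$, the class $\sP$ contains the law of $(aZ+te_1,0)\in\R^d\times\R^{D-d}$ for all small $|t|$.
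\end{assumption}

Since $z=\max(z,0)-\max(-z,0)$, the last requirement is met by every full generator whose hidden layers have width at least $2d$, whatever its depth and $K_1$. We denote the minimax risk at approximation error $\Delta$ by
\[
R_n(\Delta)=\inf_{\hat\nu}\ \sup\{\E W(\ms,\hat\nu):\ms\in\sM,\ \ea(\ms)\leqslant\Delta\},
\]
where the infimum is over all estimators, proper or not.

\begin{theorem}\label{th:general}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[$(i)$]
\item If $1\leqslant C<2$, then, for all large $n$,
\[
c\,(n\log n)^{-1/d}\leqslant\inf_{\hat\nu}\Rem(\hat\nu,C,\sM)\leqslant c'n^{-1/d}.
\]
The upper bound is achieved by minimizing $W(\mu_n,\mu_\theta)$ over $\Theta$.
\item For $n\geqslant2$, some estimator satisfies $\Rem(\hat\nu,2,\sM)\leqslant c\sqrt{\log n/n}$.
\item If $\Delta\to0$ and $\Delta^{-2}\log(1/\Delta)\ll n\ll\Delta^{-d}/\log(1/\Delta)$, then $R_n(\Delta)/\Delta\to2$.
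\end{enumerate}
\end{theorem}

With $C=1$, part $(i)$ shows that no sequence of discriminators makes the worst-case expectation of $\varepsilon_{\mathrm{estim}}+\varepsilon_{\mathrm{optim}}$ of smaller order than $(n\log n)^{-1/d}$, although the generator has a fixed number of parameters. Part $(iii)$ describes the learning curve. The minimax risk reaches $2\Delta$ after about $\Delta^{-2}$ observations. Further data are then useless to first order until $n$ is about $\Delta^{-d}$. Once $n\gg\Delta^{-d}$, the risk is at most $(1+o(1))\Delta$, by part $(i)$.

The new content of the theorem is in the lower bounds. The upper bound in $(i)$ is an instance of lower complexity adaptation \citep{hsm}; see also \citet{schreuder}. For $(ii)$, we transpose to $W$ the multiplicative weights scheme over medians developed for total variation by \citet{zou}, \citet{kale}, and \citet{aamand26}.

\section{Understanding the role of the discriminator}\label{sec:large}

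The usual aim in designing a discriminator is to bring $d_\sD$ close to $W$. Our last theorem evaluates this strategy.

\begin{theorem}\label{th:large}
Let $1\leqslant C<3$. In each case below, for every full discriminator whose depth, widths, and $K_2$ are large enough, any measurable solution of \eqref{eq:wgan} satisfies the stated bound for all large $n$.
\begin{enumerate}[$(i)$]
\item If Assumption~\ref{ass} holds with $Z$ uniform on $[0,1]^d$, then $\Rem(\mu_{\hat\theta_n},C,\sM)\geqslant c(n\log n)^{-1/d}$.
\item If the generator is regular, $D\geqslant3$, and $r>0$, then $\Rem(\mu_{\hat\theta_n},C,\sM_r)\geqslant c(n\log n)^{-1/D}$.
\end{enumerate}
\end{theorem}

For a regular generator, the interval $1+\kappa<C<3$ is never empty. On this interval, the discriminator of Theorem~\ref{th:upper} has a parametric remainder, while every large full discriminator suffers the curse of dimensionality. The cause is not overfitting, since the sampling error \eqref{eq:dev} is negligible at this scale. A large discriminator responds to the structure of the target down to its own resolution, and finer structure can reverse the ranking of the generators. In a translation family, for example, it fits a kind of median of the local displacements. The linear discriminator fits their mean, and the mean has the better guarantee.

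Some questions remain open. The constant $1+\kappa$ is local, and we have identified it only for regular generators. We do not know the best proper constant of a full generator with $d<D$. The proof of Theorem~\ref{th:upper} gives no useful bound on the size of the discriminator. Finally, a factor $(\log n)^{1/d}$ separates the two bounds in Theorem~\ref{th:general}$(i)$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:diff}}

$(i)$ Replacing $v$ by $v'$ changes the remainder of the expansion by at most $2\delta\E\|v(X)-v'(X)\|$. We may thus assume that $v$ is smooth with compact support. The remainder is linear in the density $\rho$, and replacing $\rho$ by $\rho'$ changes it by at most $2\delta\|v\|_\infty\int|\rho-\rho'|$. We may thus assume the same of $\rho$. The image density is then $\rho-\delta\,\mathrm{div}(\rho v)+O(\delta^2)$, uniformly, and it is supported in a fixed compact set. Integration by parts gives the result.

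$(ii)$ Let $X$ be the output at $\theta_0$. The candidate derivative is
\[
(\dot\mu h)(f)=\E\,\nabla f(X)\cdot\partial_\theta G_{\theta_0}(Z)h,
\]
which belongs to $\cX$, as one sees by conditioning on $X$.

In the noiseless case, the remainder is linear in the latent density $w$. By \eqref{eq:lip}, its norm is at most $c\|\theta-\theta'\|\int(1+\|z\|)|w(z)|{\rm d}z$. By approximation and linearity, it suffices to treat a smooth $w$ with compact support inside one open activation region. For $\theta$ near $\theta_0$, the map $G_\theta$ is affine and invertible there, with coefficients polynomial in $\theta$. The image density is then smooth in $(\theta,x)$ and supported in a fixed compact set, and the expansion follows.

In the noisy case, $\mu_\theta(f)=\E\bar f(G_\theta(Z))$, where $\bar f$ is a Gaussian smoothing of $f$. The gradient of $\bar f$ is bounded and Lipschitz, uniformly over $f\in\Lip$. Almost surely, $\theta\mapsto G_\theta(Z)$ is polynomial near $\theta_0$. We conclude by dominated convergence and \eqref{eq:lip}.

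\subsection{Proof of Proposition \ref{prop:range}}

Letting $\|t\|_*\to\infty$ in Definition~\ref{def:kappa} shows that $\kappa\geqslant1$. Suppose that $1<\lambda<\kappa$. In Lemma~\ref{lem:dual}, put $m=P+1$, $r_i=\|x-t_i\|_*$, and $\bar r=\sum_i\pi_ir_i$. Taking $s=t_j$ and using $\|t_j-t_i\|_*\leqslant r_i+r_j$ for $i\neq j$, we get $(1-2\pi_j)r_j>(\lambda-1)\bar r$ for all $j$. Thus $\pi_j<1/2$ and $\bar r>0$. By Jensen's inequality,
\[
1>(\lambda-1)\sum_j\frac{\pi_j}{1-2\pi_j}\geqslant(\lambda-1)\frac m{m-2}.
\]
Hence $\lambda<2-2/m$, which proves the upper bound.

For a translation family, $\cT$ consists of the functionals $[h]$ with $h$ a constant field, and $\|[h]\|_*=\|h\|$. Given $x=[v]$, take $s=[\E v(X)]$. Linear test functions show that $\|s-t\|_*\leqslant\|x-t\|_*$ for all $t\in\cT$.

Finally, let $Z$ be uniform on $[0,1]^D$, and let $\psi_1,\dots,\psi_m$ be nonnegative tent functions with integral $1$ and disjoint supports in $[0,1]$. Consider $G_\theta(z)=z+\sum_j\theta_j\psi_j(z_1)e_1$, with $\theta$ in a small ball of the hyperplane $\sum_j\theta_j=0$. This generator is regular at $0$. The $[\psi_je_1]$ are isometrically the unit vectors of $\ell_1^m$, and $\cT$ is the zero-sum hyperplane of their span. Take $x=-(1/m,\dots,1/m)$ and $t_i=x+[\psi_ie_1]$, so that $\|x-t_i\|_*=1$. For $s\in\cT$, the coordinates of $s-x$ sum to $1$, and so
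\[
\frac1m\sum_i\|s-t_i\|_*\geqslant1+\Big(1-\frac2m\Big)\|s-x\|_*\geqslant2-\frac2m.
\]

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

We use the following approximation procedure for $1$-Lipschitz functions on $\Omega$. Compose with the nearest-point projection onto $\overline\Omega$ and mollify. Interpolate linearly on a fine regular triangulation of a large cube, and compose with the projection onto that cube. Finally, subtract the value at $0$ and multiply by a constant slightly smaller than $1$. The procedure is \emph{linear} in the function and produces piecewise affine elements of $\Lip$. Up to constants, they converge locally uniformly on $\Omega$ to the original function. Their gradients converge weak-$*$, so their values under any element of $\cX$ converge too.

For a finite-dimensional space $F$ of piecewise affine functions vanishing at $0$, let $V$ be its dual, with norm $\|y\|_F=\sup\{y(f):f\in F\cap\Lip\}$. Functionals are viewed as elements of $V$ by restriction, and $\|\cdot\|_F\leqslant\|\cdot\|_*$. Fix $\kappa<\lambda_0<\lambda_1<\lambda_2<\lambda_3<C-1$.

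\paragraph{Step 1: finitely many test functions.} We claim that $F$ can be chosen so that
\begin{equation}\label{eq:step1}
\forall y\in V\ \ \exists s\in\cT\ \ \forall t\in\cT,\qquad\|s-t\|_*\leqslant\lambda_1\|y-t\|_F.
\end{equation}
Let $\epsilon>0$ be small, and let $t_1=0,t_2,\dots,t_m$ be an $\epsilon$-net of the ball of radius $1/\epsilon$ in $\cT$. For a probability vector $\pi$, put
\[
b(\pi)=\inf_{x\in\cX}\sum_i\pi_i\|x-t_i\|_*,\qquad b_F(\pi)=\inf_{y\in V}\sum_i\pi_i\|y-t_i\|_F.
\]
Both infima may be restricted to the ball of radius $2/\epsilon$. Both functions are therefore $(3/\epsilon)$-Lipschitz for the $\ell_1$ norm.

If all $\pi_i$ are positive, $b(\pi)$ is the distance from $(t_i)_i$ to the diagonal of $\cX^m$ for the norm $\sum_i\pi_i\|x_i\|_*$. The Hahn--Banach theorem gives $1$-Lipschitz functions $f_i$ on $\Omega$ with $\sum_i\pi_if_i$ constant and $\sum_i\pi_it_i(f_i)=b(\pi)$. After approximation, the $f_i$ are piecewise affine, $\sum_i\pi_if_i=0$, and $\sum_i\pi_it_i(f_i)\geqslant b(\pi)-\epsilon$. If $F$ contains them, then, for all $y\in V$,
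\[
\sum_i\pi_i\|y-t_i\|_F\geqslant\sum_i\pi_i(t_i-y)(f_i)\geqslant b(\pi)-\epsilon.
\]
Doing this for a fine finite net of vectors $\pi$, we obtain $F$ with $b_F\geqslant b-2\epsilon$ everywhere. We enlarge $F$ so that also $\|t\|_F\geqslant(1-\epsilon)\|t\|_*$ on $\cT$. In particular, $\cT$ is a subspace of $V$.

Let $y\in V$. If $y\in\cT$, take $s=y$. Otherwise, after a translation by an element of $\cT$ and a scaling, we may assume that $1=\|y\|_F\leqslant\|y-t\|_F$ for all $t\in\cT$. By the minimax theorem,
\[
\inf_{x\in\cX}\max_i\big(\|x-t_i\|_*-\|y-t_i\|_F\big)=\max_\pi\Big(b(\pi)-\sum_i\pi_i\|y-t_i\|_F\Big)\leqslant2\epsilon.
\]
Choose $x$ for which the maximum over $i$ is at most $3\epsilon$. If $\|t\|_*\leqslant1/\epsilon$, then $\|x-t\|_*\leqslant\|y-t\|_F+5\epsilon$. If $\|t\|_*>1/\epsilon$, then $\|x-t\|_*\leqslant\|t\|_*+1+3\epsilon$ and $\|y-t\|_F\geqslant(1-\epsilon)\|t\|_*-1$. In both cases, $\|x-t\|_*\leqslant(1+O(\epsilon))\|y-t\|_F$. Definition~\ref{def:kappa}, applied to $x$ with $\lambda_0$, proves \eqref{eq:step1}.

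Property \eqref{eq:step1} survives any enlargement of $F$. By regularity, $\|\mu_\theta-\mu_0\|_F>0$ in a punctured neighborhood of $\theta_0$. By compactness, adding finitely many functions makes this true for all $\theta\neq\theta_0$. We also arrange that $V\neq\cT$. The space $F$ is now fixed. Note that \eqref{eq:step1} with $y=0$ gives $\|t\|_*\leqslant\lambda_1\|t\|_F$ on $\cT$.

\paragraph{Step 2: the discriminator.} Let $q:V\to V/\cT$ be the quotient map, and equip $V/\cT$ with a Euclidean norm $|\cdot|$. Let $\{z_j\}$ be a finite symmetric $\eta$-net of its unit sphere. By \eqref{eq:step1}, each $z_j$ has a lift $y_j$ such that
\begin{equation}\label{eq:lift}
\|t\|_*\leqslant\lambda_1\|y_j+t\|_F\quad\text{for all }t\in\cT.
\end{equation}
We give opposite lifts to opposite points. Let $\mathcal B$ be the convex hull of the $y_j$, of a basis of $\cT$, and of the opposite of this basis. It is the unit ball of a polyhedral norm $N$ on $V$. Thus $N$ is a maximum of finitely many linear forms on $V$, that is, of elements of $F$. We multiply these functions by a common positive constant to put them in $\Lip$, and call the resulting set $\sD$. Then $d_\sD(\mu,\nu)$ is a constant multiple of $N(\mu-\nu)$.

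Put $\Gamma(y)=N(y)-\min_{t\in\cT}N(y+t)$. We claim that, for small $\eta$,
\begin{equation}\label{eq:proj}
\Gamma(y)=0\quad\Longrightarrow\quad\|t\|_*\leqslant\lambda_2\|y+t\|_F\ \text{ for all }t\in\cT.
\end{equation}
The case $y=0$ is known, so assume $N(y)=1$. Then $qy$ lies on the boundary of $q\mathcal B=\mathrm{conv}\{z_j\}$, and so $|qy|\geqslant1-\eta$. Moreover, a representation of $y$ as a convex combination of the points defining $\mathcal B$ gives no weight to those in $\cT$. Write $y=\sum_j\alpha_jy_j$. We have
\[
\sum_j\alpha_j|z_j-qy|^2=1-|qy|^2\leqslant2\eta.
\]
Decompose $y_j=y+s_j+g_j$ with $s_j\in\cT$ and $\|g_j\|_F\leqslant c|z_j-qy|$. Here and in the rest of this paragraph, $c$ does not depend on $\eta$. Then $\sum_j\alpha_j\|g_j\|_F\leqslant c\sqrt\eta$. Since $\sum_j\alpha_js_j=-\sum_j\alpha_jg_j$, also $\|\sum_j\alpha_js_j\|_*\leqslant c\sqrt\eta$. Applying \eqref{eq:lift} to $t-s_j$ and averaging, we find
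\[
\|t\|_*\leqslant\sum_j\alpha_j\|t-s_j\|_*+c\sqrt\eta\leqslant\lambda_1\|y+t\|_F+c\sqrt\eta.
\]
As $\|y+t\|_F\geqslant c|qy|$ is bounded away from zero, \eqref{eq:proj} follows.

Fix such an $\eta$. On the unit sphere of $V\times\cT$, the continuous function $\|t\|_*-\lambda_3\|y+t\|_F$ is strictly negative wherever $\Gamma(y)=0$, by \eqref{eq:proj}. Compactness and homogeneity give
\begin{equation}\label{eq:stable}
\|t\|_*\leqslant\lambda_3\|y+t\|_F+c\,\Gamma(y),\qquad y\in V,\ t\in\cT.
\end{equation}

\paragraph{Step 3: back to the generator.} Let $\theta^\star$ minimize $W(\ms,\mu_\theta)$. If $d_\sD(\ms,\mu_n)>r$, then \eqref{eq:oracle} holds with $c=\mathrm{diam}(\sP)/r$. Otherwise, $W(\mu_{\theta^\star},\mu_0)\leqslant2r$ and $d_\sD(\mu_{\hat\theta_n},\mu_0)\leqslant4r$. Hence $\theta^\star$ and $\hat\theta_n$ tend to $\theta_0$ uniformly as $r\to0$. Below, $o(1)$ refers to this limit.

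Put $x=\mu_n-\mu_{\theta^\star}\in V$ and $t=\dot\mu(\hat\theta_n-\theta^\star)$. Let $s\in\cT$ minimize $N(x-s)$. Since $\|s\|_*\leqslant c\|x\|_F=o(1)$, the point $\theta'=\theta^\star+\dot\mu^{-1}s$ belongs to $\Theta$ and is close to $\theta_0$. Linearizing the inequality $N(\mu_n-\mu_{\hat\theta_n})\leqslant N(\mu_n-\mu_{\theta'})$ gives
\[
\Gamma(x-t)=N(x-t)-N(x-s)\leqslant o(1)\big(\|t\|_*+\|x\|_F\big).
\]
By \eqref{eq:stable} with $y=x-t$, we get $\|t\|_*\leqslant(\lambda_3+o(1))\|x\|_F$. Thus, for small $r$,
\[
W(\mu_{\hat\theta_n},\mu_{\theta^\star})\leqslant(C-1)\|x\|_F\leqslant(C-1)\ea+c\,d_\sD(\ms,\mu_n).
\]
The triangle inequality yields \eqref{eq:oracle}. The last assertion follows from \eqref{eq:max}.

\subsection{Proof of Proposition \ref{prop:hide}}

Since observations can be discarded, we may take $n=\lfloor c\delta^{-d}/\log(1/\delta)\rfloor$. Let $\gamma\in(0,1/2)$, to be chosen small in terms of $\varepsilon$ and the $a_i$. The objects of Step 1, except for the cells, are fixed once $\gamma$ is. We then choose $K$ large, then $c$ small, and finally let $\delta\to0$. Constants in $O(\gamma)$ depend only on the $a_i$. Constants $c_\gamma$ may depend on the choices of Step 1, but not on $K$ or $\delta$.

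\paragraph{Step 1: cells.} The lower dyadic Riemann approximations of $\rho$ increase to $\rho$ almost everywhere. Hence there are $s\in(0,1)$, a dyadic step function $\rho_0$ with bounded support, and bounded dyadic step fields $u_0,\dots,u_m$, such that
\[
0\leqslant\rho_0\leqslant(1-s)\rho,\qquad\int\|\rho_0u_i-\rho v_i\|\leqslant\gamma.
\]
Choose a Lipschitz function $\phi:\R^d\to[0,1]$, supported in $[0,1]^d$, with $\max_i\|u_i\|_\infty(1-\int\phi)\leqslant\gamma$. Put
\[
\ell=\sqrt d/\gamma,\qquad\eta=\gamma(4\ell+1)^{-d},\qquad y_i=u_i+(u_0-u_i)/\eta.
\]
Let $H\geqslant1$ exceed $\|\nabla\phi\|_\infty\max_i(\|u_i\|_\infty+\|y_i\|_\infty)$, and let $h$ be the power of $2$ in $[H\delta,2H\delta)$.

The \emph{cells} are the dyadic cubes $Q$ of side $h$ on which $\rho_0>0$. For small $\delta$, the functions $\rho_0$, $u_i$, and $y_i$ are constant on each cell. We write $\rho_Q$ for the value of $\rho_0$, $x_Q$ for the center of $Q$, and $\phi_Q$ for the copy of $\phi$ rescaled to $Q$. When $y$ is a value of some $u_i$ or $y_i$, the function $p_{Q,y}=\mathbf 1_Q-\delta\,y\cdot\nabla\phi_Q$ takes values in $[0,2]$ and has integral $h^d$. For Lipschitz $f$,
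\begin{equation}\label{eq:ibp}
\int fp_{Q,y}=\int_Qf+\delta\int\phi_Q\,y\cdot\nabla f.
\end{equation}
Our choices also ensure that
\begin{equation}\label{eq:approx}
\int\Big\|\sum_Q\rho_Q\phi_Qu_i-\rho v_i\Big\|\leqslant2\gamma.
\end{equation}

\paragraph{Step 2: priors.} Let $K\geqslant8m/s$ and $L=\lceil2d\log_2(1/\delta)\rceil$. There is a signed measure $\tau$ on $I=[K,K+KL^2]$ with
\begin{equation}\label{eq:tau}
\int z^k\tau({\rm d}z)=1\quad(2\leqslant k\leqslant L),\qquad\int z^2|\tau|({\rm d}z)\leqslant4.
\end{equation}
Indeed, let $z_0,\dots,z_L$ be the extremal points of the Chebyshev polynomial $T_L$ transplanted to $I$, and let $\omega_j$ be the values at $1$ of the associated Lagrange polynomials. Since $1\notin I$, the signs of the $\omega_j$ alternate. Therefore,
\[
\sum_j|\omega_j|=T_L\Big(1+\frac{2(K-1)}{KL^2}\Big)\leqslant T_L(\cosh(2/L))=\cosh2<4,
\]
and $\tau=\sum_j\omega_jz_j^{-2}\delta_{z_j}$ satisfies \eqref{eq:tau}.

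On each cell, let $q_i=(1-\eta)\delta_{u_i}+\eta\delta_{y_i}$. All the $q_i$ have the same mean $u_0$. Under $\Pi_i$, draw independent pairs $(A_Q,Y_Q)$ with law proportional to
\begin{equation}\label{eq:prior}
\delta_1\otimes q_i+\tau^-\otimes q_i+\tau^+\otimes\sum_{j\neq i}q_j=(\delta_1-\tau)\otimes q_i+\tau^+\otimes\sum_jq_j.
\end{equation}
The normalizing constant and the law of $A=A_Q$ depend neither on $i$ nor on $Q$. We have
\[
1\leqslant A\leqslant2KL^2,\qquad\mathrm{Var}\,A\leqslant4m,\qquad\E A\mathbf 1_{A\neq1}\leqslant4m/K.
\]
In particular, $\bar A=\E A\leqslant1+s/2$, and so $\bar A\rho_0\leqslant\rho$. Call $Q$ \emph{exceptional} if $A_Q=1$ and the component of weight $\eta$ of $q_i$ was selected. Let $\tilde\mu$ be the positive measure with density
\[
\rho-\bar A\rho_0+\sum_Q\rho_QA_Q\,p_{Q,Y_Q}.
\]
Its mass is $S=1+h^d\sum_Q\rho_Q(A_Q-\bar A)\geqslant1/2$. Moreover, $\E|S-1|\leqslant c_\gamma h^{d/2}=o(\delta)$, since $d\geqslant3$. The target is $\ms=\tilde\mu/S$.

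\paragraph{Step 3: proof of $(i)$.} Given the pairs, let $\cN$ be a family of independent Poisson processes: one with intensity $4n(\rho-\bar A\rho_0)$, and one for each cell, denoted by $\cN_Q$, with intensity $4n\rho_QA_Qp_{Q,Y_Q}$. Their union, listed in random order, is an i.i.d.~sequence from $\ms$ whose length is Poisson with mean at least $2n$. Up to an event of probability at most $2/n$, we may therefore regard the sample, and any estimator, as a function of $\cN$ and of independent randomness. We do so from now on.

Put $w=4n\rho_Qh^d$. For small $c$, we have $w\leqslant1/(12eKL)$ for all cells. With respect to the uniform distribution on $Q^k$, the density of observing exactly $k$ points $x_1,\dots,x_k$ in $\cN_Q$ is
\[
\frac{w^k}{k!}\,\E_i\Big[e^{-wA}A^k\prod_{l=1}^kp_{Q,Y}(x_l)\Big]=\sum_{j\geqslant0}\frac{(-1)^jw^{k+j}}{k!\,j!}\,\E_i\Big[A^{k+j}\prod_{l=1}^kp_{Q,Y}(x_l)\Big].
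\]
By \eqref{eq:prior}, the terms with $k+j\leqslant L$ do not depend on $i$. For $k+j\geqslant2$, this is because $\delta_1-\tau$ annihilates $z^{k+j}$. For $k+j\leqslant1$, it is because the product is affine in $Y$ and the $q_i$ share their mean. The absolute values of the other terms, summed over $k$ and $j$, total at most
\[
\sum_{l>L}\frac{(6wKL^2)^l}{l!}\leqslant\sum_{l>L}\Big(\frac L{2l}\Big)^l\leqslant2^{-L}\leqslant\delta^{2d}.
\]
There are at most $c_\gamma\delta^{-d}$ cells, and they are independent. The laws of $\cN$ under $\PP_i$ and $\PP_0$ are thus within $c_\gamma\delta^d$ in total variation, which proves $(i)$.

\paragraph{Step 4: proof of $(ii)$.} Work under $\PP_i$, and define
\[
\xi(f)=\frac\delta\eta\sum_{Q\text{ exc.}}\rho_Q\int\phi_Q\,(u_0-u_i)\cdot\nabla f,\qquad b_Q=\frac\delta\eta\,\rho_Q\int\phi_Q\|u_0-u_i\|.
\]
By \eqref{eq:ibp}, $\ms-\nu_i=\xi+R$, where $R$ is the sum of the following five functionals.
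\begin{enumerate}[(a)]
\item $\ms-\tilde\mu=(1-S)\ms$. Its expected norm is $o(\delta)$, because the first moment of $\ms$ is at most $c_\gamma$.
\item $\mu_0+\delta[v_i]-\nu_i$. Its norm is $o(\delta)$, by Lemma~\ref{lem:diff}.
\item $f\mapsto\delta\int(\sum_Q\rho_Q\phi_Qu_i-\rho v_i)\cdot\nabla f$. Its norm is at most $2\gamma\delta$, by \eqref{eq:approx}.
\item $f\mapsto\delta\sum_{Q:A_Q\neq1}\rho_Q\int\phi_Q(A_QY_Q-u_i)\cdot\nabla f$. Its expected norm is at most $c_\gamma\delta/K$.
\item The signed measure $\Sigma$ with density $\sum_Q\rho_Q(A_Q-\bar A)\mathbf 1_Q$.
\end{enumerate}
To bound the last one, let $\mathcal Q_j$ be the family of dyadic cubes of side $2^jh\leqslant1$. Replace a test function by its values at the centers of these cubes, and telescope over $j$. Since $\Sigma$ has constant sign on each cell and bounded support, this gives
\[
\|\Sigma\|_*\leqslant c_\gamma\sum_{j\geqslant0:\,2^jh\leqslant1}2^jh\sum_{Q'\in\mathcal Q_j}|\Sigma(Q')|.
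\]
The inner sum has expectation at most $\E|A-\bar A|\leqslant8m/K$. It also has at most $c_\gamma(2^jh)^{-d}$ nonzero terms, and each $\Sigma(Q')$ is centered with standard deviation at most $c_\gamma h^d2^{jd/2}$. Hence
\[
\E\|\Sigma\|_*\leqslant c_\gamma\delta\sum_{j\geqslant0}2^j\min(K^{-1},2^{-jd/2})\leqslant c_\gamma\delta K^{-(1-2/d)}.
\]
For $K$ large and $\delta$ small, we conclude that $\E\|R\|_*\leqslant3\gamma\delta$.

Next, \eqref{eq:approx} gives $|\eta\sum_Qb_Q-a_i\delta|\leqslant4\gamma\delta$. Cells are exceptional independently, with a probability between $(1-\gamma)\eta$ and $\eta$ when $K$ is large. Since $\max_Qb_Q=o(\delta)$, the variance of $\sum_{Q\text{ exc.}}b_Q$ is $o(\delta^2)$. Altogether,
\begin{equation}\label{eq:errors}
\E\|R\|_*+\E\Big|\sum_{Q\text{ exc.}}b_Q-a_i\delta\Big|=O(\gamma)\delta.
\end{equation}
As $\|\xi\|_*\leqslant\sum_{Q\text{ exc.}}b_Q$, Markov's inequality gives the first part of \eqref{eq:good}. For the second part, note that $\tilde\mu-\mu_0$ is supported in a fixed ball, on which $\|x\|^2$ is Lipschitz. Besides, $\|\tilde\mu-\mu_0\|_*\to0$ and $S\to1$ in probability.

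\paragraph{Step 5: proof of $(iii)$.} Call an exceptional cell $Q$ \emph{good} if $\cN_Q$ is empty and no other exceptional cell has its center within $2\ell h$ of $x_Q$. Call it \emph{bad} otherwise. A given cell is bad with probability at most $\eta(w+(4\ell+1)^d\eta)\leqslant2\gamma\eta$, so
\begin{equation}\label{eq:bad}
\E\sum_{Q\text{ bad}}b_Q=O(\gamma)\delta.
\end{equation}
The open balls $B_Q$ of radius $\ell h$ around the centers of the good cells are disjoint. Let $U$ be their union.

The probability that $\cN_Q$ is empty depends on $A_Q$ alone. Hence, given $\cN$, a cell with empty $\cN_Q$ is exceptional with probability at most $\eta$. For every point $z$, it follows that
\[
\PP_i(z\in U\mid\cN)\leqslant(2\ell+1)^d\eta\leqslant\gamma.
\]
Choose an optimal coupling $\varpi$ of $\nu_i$ and $\hat\nu$, measurably in $\hat\nu$ \citep[Corollary 5.22]{villani}, and put
\[
J=\int\mathrm{length}([x,y]\cap U)\,\varpi({\rm d}x,{\rm d}y).
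\]
By Fubini's theorem, the expectation of $J$ given $\cN$ and the independent randomness is at most $\gamma W(\nu_i,\hat\nu)$. Therefore,
\begin{equation}\label{eq:J}
\PP_i\big(J>\sqrt\gamma\,W(\nu_i,\hat\nu)\big)\leqslant\sqrt\gamma.
\end{equation}

We now build a test function for each outcome. Take $f_0\in\Lip$ with $(\nu_i-\hat\nu)(f_0)=W(\nu_i,\hat\nu)$, and let $g=(1-\gamma)f_0$. For a good cell $Q$, let $e_Q$ be a unit vector with $e_Q\cdot(u_0-u_i)=\|u_0-u_i\|$ on $Q$. Consider the function equal to $g(x_Q)+e_Q\cdot(x-x_Q)$ on $Q$ and to $g$ outside $B_Q$. It is $1$-Lipschitz. Indeed, for $x\in Q$ and $y\notin B_Q$, we have $2\|x-x_Q\|\leqslant\sqrt d\,h\leqslant\gamma\|y-x_Q\|$, so its increment is at most
\[
\|x-x_Q\|+(1-\gamma)\|y-x_Q\|\leqslant\|y-x_Q\|-\|x-x_Q\|\leqslant\|x-y\|.
\]
Extend it to a $1$-Lipschitz function on $\R^d$. Let $f$ be this extension on each $B_Q$, and $g$ outside $U$. Cutting segments at the boundaries of the balls shows that $f\in\Lip$.

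The function $f-g$ is $2$-Lipschitz and vanishes outside $U$, so $|(\nu_i-\hat\nu)(f-g)|\leqslant2J$. Also, $\nabla f=e_Q$ on each good cell. Hence
\begin{align*}
W(\ms,\hat\nu)&\geqslant(\nu_i-\hat\nu)(f)+\xi(f)+R(f)\\
&\geqslant(1-\gamma)W(\nu_i,\hat\nu)-2J+\sum_{Q\text{ exc.}}b_Q-2\sum_{Q\text{ bad}}b_Q-\|R\|_*.
\end{align*}
For $\gamma$ small enough, $(iii)$ follows from \eqref{eq:errors}, \eqref{eq:bad}, \eqref{eq:J}, and Markov's inequality.

\subsection{Proof of Theorem \ref{th:general}}

\paragraph{Lower bounds.} We use targets supported in $\R^d\times\{0\}$. Projecting an estimator onto this subspace does not increase its loss, so we may work in $\R^d$. Take $X=aZ$, $v_0=0$, $v_1=e_1$, and $v_2=-e_1$. Then $a_1=a_2=1$, both $\nu_1$ and $\nu_2$ belong to $\sP$, and $W(\nu_1,\nu_2)=2\delta$. Corollary~\ref{cor:hide} applies to every estimator, with $\pi=(1/2,1/2)$ and $\beta=1$. For small $\varepsilon$, it provides $\ms\in\sM$ with
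\[
\ea(\ms)\leqslant(1+\varepsilon)\delta,\qquad\E W(\ms,\hat\nu)\geqslant(2-19\varepsilon)\delta.
\]
Taking $\delta$ to be a small multiple of $(n\log n)^{-1/d}$ proves the lower bound in $(i)$. Taking $\delta=\Delta/(1+\varepsilon)$, with $\varepsilon$ arbitrarily small, proves that $\liminf R_n(\Delta)/\Delta\geqslant2$ in $(iii)$. The upper bound in $(iii)$ follows from $(ii)$.

\paragraph{Upper bound in $(i)$.} By \eqref{eq:lip}, $\sP$ has a $1/n$-net $\mu^{(1)},\dots,\mu^{(m)}$ with $m\leqslant(cn)^P$. Choose $f_j\in\Lip$ with $(\ms-\mu^{(j)})(f_j)=W(\ms,\mu^{(j)})$. If $\hat\theta$ minimizes $W(\mu_n,\mu_\theta)$ and $\theta^\star$ minimizes $W(\ms,\mu_\theta)$, then
\[
W(\ms,\mu_{\hat\theta})\leqslant W(\mu_n,\mu_{\theta^\star})+\max_j(\ms-\mu_n)(f_j)+2/n.
\]
Realize the sample within i.i.d.~pairs $(X_l,Z_l)$ such that $Z_l$ has the law $\zeta$ of $Z$ and $\E\|X_l-G_{\theta^\star}(Z_l)\|=\ea$. If $\zeta_n$ is the empirical measure of the $Z_l$, then
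\[
\E W(\mu_n,\mu_{\theta^\star})\leqslant\ea+K_1^p\,\E W(\zeta_n,\zeta).
\]
Since $d\geqslant3$ and $Z$ has all moments, $\E W(\zeta_n,\zeta)\leqslant cn^{-1/d}$ \citep[Theorem 1]{fg}. We conclude with \eqref{eq:max}.

\paragraph{Proof of $(ii)$.} Round coordinates toward zero on a fine grid inside a large ball, and send the outside of the ball to $0$. This map does not increase norms, and it can be chosen to move each measure of $\sM$ by at most $1/n$. At a cost of $O(1/n)$, we may thus assume that $\ms$ and the $\mu^{(j)}$ live on a known finite set $\mathcal S$ containing $0$.

We process the observations in order, with a step size $\beta>0$. At time $t$, let $\pi_t(j)$ be proportional to $\exp(\beta\sum_{l<t}g_l(j))$. Let $(\nu_t,(f_{t,j})_j)$ be a saddle point of the bilinear game
\[
\min_\nu\max_{f_1,\dots,f_m}\sum_j\pi_t(j)\,(\nu-\mu^{(j)})(f_j),
\]
where $\nu$ is a probability measure on $\mathcal S$ and the $f_j$ are $1$-Lipschitz on $\mathcal S$ and vanish at $0$. Then set $g_t(j)=\nu_t(f_{t,j})-f_{t,j}(X_t)$. The estimator is $\hat\nu=n^{-1}\sum_t\nu_t$.

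The saddle point property has three consequences. First, $(\nu_t-\mu^{(j)})(f_{t,j})=W(\nu_t,\mu^{(j)})$, so
\[
\E[g_t(j)\mid X_1,\dots,X_{t-1}]\geqslant W(\nu_t,\mu^{(j)})-W(\ms,\mu^{(j)}).
\]
Second, comparing $\nu_t$ with the Dirac mass at $X_t$ gives $\sum_j\pi_t(j)g_t(j)\leqslant0$. Third, $\nu_t$ minimizes $\sum_j\pi_t(j)W(\cdot,\mu^{(j)})$. Comparing it with the Dirac mass at $0$ shows that its first moment is at most $2B$, and so $|g_t(j)|\leqslant\|X_t\|+2B$.

Hoeffding's lemma now gives $\sum_j\pi_t(j)e^{\beta g_t(j)}\leqslant\exp(\beta^2(\|X_t\|+2B)^2/2)$. Multiplying over $t$, we obtain, for every $j$,
\[
\beta\sum_tg_t(j)\leqslant\log m+\frac{\beta^2}2\sum_t(\|X_t\|+2B)^2.
\]
Taking expectations and using the convexity of $W$, we get
\[
\E W(\hat\nu,\mu^{(j)})\leqslant W(\ms,\mu^{(j)})+\frac{\log m}{\beta n}+\frac{9\beta B^2}2.
\]
It remains to take $\beta=\sqrt{\log n/n}$, to choose the $\mu^{(j)}$ closest to $\ms$, and to apply the triangle inequality.

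\subsection{Proof of Theorem \ref{th:large}}

In case $(i)$, let $X=aZ$ and project the estimator onto $\R^d$ when applying Corollary~\ref{cor:hide}. In case $(ii)$, let $X\sim\mu_0$ and put $d=D$. Let $b>0$ be small. Constants in $O(b)$ and $O(b^2)$ are absolute.

In each case we shall construct a field $v$ and a function $\chi$ with values $\pm1$, such that the laws of $X\pm\delta v(X)$ are within $o(\delta)$ of $\sP$ and
\begin{equation}\label{eq:chi}
\E(1-\chi(X))\|v(X)\|\leqslant1-b+b^2,\qquad\E(1+\chi(X))\|v(X)\|\leqslant1+b+3b^2.
\end{equation}
Apply Proposition~\ref{prop:hide} with $v_0=\chi v$, $v_1=-v$, a small $\varepsilon\leqslant b^2$, and $\delta$ a small multiple of $(n\log n)^{-1/d}$. By \eqref{eq:chi}, $a_1\leqslant1+O(b)$, and $\nu_0$ is within $(1-b+b^2+o(1))\delta$ of $\sP$. Since $a_0=0$, \eqref{eq:good} and \eqref{eq:dev} show that $d_\sD(\nu_0,\mu_n)\leqslant2b^2\delta$ with $\PP_0$-probability at least $1-2\varepsilon$, for large $n$. On this event,
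\begin{equation}\label{eq:near}
d_\sD(\nu_0,\mu_{\hat\theta_n})\leqslant(1-b+6b^2)\delta.
\end{equation}
We shall check that, for a large enough discriminator and small $\delta$, \eqref{eq:near} implies
\begin{equation}\label{eq:far}
W(\nu_1,\mu_{\hat\theta_n})\geqslant(2-O(b))\delta.
\end{equation}
Corollary~\ref{cor:hide} then gives a remainder of at least $(2-(C-1)a_1-O(b))\delta\geqslant(3-C-O(b))\delta$. Choosing $b$ small proves the theorem.

\paragraph{Case $(i)$.} Let $F_\theta$ be the distribution function of the first coordinate under $\mu_\theta$, and put $u(z)=(z-aF_\theta(z))/\delta$ for $z\in[0,a]$. The latent cube splits into a bounded number of simplices on which $G_\theta$ is affine. The volume of a sublevel set of an affine function on a simplex is a piecewise polynomial in the level, of degree at most $d$ and with at most $d+1$ knots. Hence $[0,a]$ splits into at most $N$ intervals on which $u$ is monotone, where $N$ depends only on the architecture of the generator.

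Take $v=e_1$. Let $\chi$ be a square wave in the first coordinate, with mean $b$ and with $k\geqslant8N/b^2$ periods on $[0,a]$. Then \eqref{eq:chi} holds. Write $\langle\cdot\rangle$ for the average over $[0,a]$. If $|g|\leqslant1$ is supported in $[0,a]$ and $f(x)=\int_0^{x_1}g$, then, uniformly in $g$,
\[
(\mu_\theta-\mu_0)(f)=\delta\langle gu\rangle,\qquad(\nu_0-\mu_0)(f)=\delta\langle g\chi\rangle+o(\delta),\qquad(\nu_1-\mu_0)(f)=-\delta\langle g\rangle+o(\delta).
\]
For $g=\mathrm{sign}(\chi-u)$, the function $f$ has at most $3(2k+N)+2$ affine pieces, with intercepts bounded by $2a$. All such functions belong to every large enough full discriminator. Thus \eqref{eq:near} gives $\langle|\chi-u|\rangle\leqslant1-b+7b^2$ for $\theta=\hat\theta_n$.

Let $\bar u$ be $u$ clipped to $[-1,1]$. Its total variation is at most $4N$, so $|\langle\chi\bar u\rangle-b\langle\bar u\rangle|\leqslant8N/k\leqslant b^2$. As $|\chi-u|\geqslant1-\chi\bar u$, we obtain $\langle\bar u\rangle\geqslant1-8b$. Testing with $g=\mathrm{sign}(u+1)$ gives
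\[
W(\nu_1,\mu_{\hat\theta_n})\geqslant\delta\langle|u+1|\rangle-o(\delta)\geqslant(2-9b)\delta.
\]
Only the first coordinate was used, so the same bound holds for the projected estimator.

\paragraph{Case $(ii)$.} Take $t\in\cT$ of norm $1$ and $f_0\in\Lip$ with $t(f_0)=1$. By \eqref{eq:beck}, $t=[v]$ with $\E\|v(X)\|\leqslant1+b^2$. Let $\Psi:\R\to\R$ vanish at $0$, with $\Psi'$ a square wave of mean $b$ and values $\pm1$. Put
\[
\chi=\Psi'\circ f_0,\qquad f=\Psi\circ f_0,\qquad x=[\chi v].
\]
Since $\nabla f=\chi\nabla f_0$ almost everywhere, $x(f)=1$. As the period tends to $0$, the $2$-Lipschitz function $f-bf_0$ tends uniformly to $0$. For a small period and every phase, we thus have
\begin{equation}\label{eq:weak}
|s(f)-b\,s(f_0)|\leqslant b^2\|s\|_*,\qquad s\in\cT.
\end{equation}
Averaging over the phase shows that some phase satisfies the first inequality of \eqref{eq:chi}. The second one follows, because
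\[
\E(1-\chi(X))\|v(X)\|\geqslant(x-t)(f)\geqslant1-b-b^2
\]
and the two expectations in \eqref{eq:chi} sum to at most $2+2b^2$.

As in Appendix~\ref{app:upper}, there is a finite set $\sD_0\subset\Lip$ of piecewise affine functions with three properties. It separates $\mu_0$ from every other $\mu_\theta$. It satisfies $\max_{g\in\sD_0}|s(g)|\geqslant\|s\|_*/2$ on $\cT$. It contains a function $\tilde f$ with $|y(\tilde f-f)|\leqslant b^2\|y\|_*$ for all $y\in\cT+\R x$. Every large enough full discriminator contains $\sD_0$.

Now \eqref{eq:near} gives $d_\sD(\mu_0,\mu_{\hat\theta_n})\leqslant3\delta$. By the first two properties and regularity, $\mu_{\hat\theta_n}=\mu_0+\delta s+o(\delta)$ with $s\in\cT$ and $\|s\|_*\leqslant7$. Testing \eqref{eq:near} with $\tilde f$ and using \eqref{eq:weak}, we get
\[
1-b\,s(f_0)\leqslant1-b+O(b^2).
\]
Therefore $s(f_0)\geqslant1-O(b)$, and $\|s+t\|_*\geqslant2-O(b)$. Since $\nu_1=\mu_0-\delta t+o(\delta)$, this proves \eqref{eq:far}.

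\end{document}
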